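\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Consensus for Large Networks of Uncertain Agents by Fixed-gain Output Feedback:\\ Topological and Convex Solvability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: Robust optimal output consensus is usually achieved by letting each agent solve a tracking problem on its own. We show that a large network of linear agents sharing one uncertain parameter can do more with fixed gains, and we determine how much more in two cases. The parameter set is compact, the costs are smooth and strongly convex, the digraph is strongly connected and weight-balanced, and constant input disturbances must be rejected. For square minimum-phase agents with a uniform relative degree, the high-frequency gain matrices define a class in real $K$-theory, of some order $q\le\infty$. The problem is solvable for every sufficiently large number of agents divisible by $q$. If the parameter can be selected continuously from the gain, it is unsolvable for every number not divisible by $q$. For example, double integrators with a common unknown orientation admit a fixed-gain solution in the plane exactly when their number is even, and never in three dimensions. For single-input single-output agents we assume only the usual conditions for integral control. We prove that some network size works if and only if an infinite-dimensional convex feasibility problem has a solution.

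\section{Introduction}

In an optimal consensus problem, every agent holds a private convex cost, and the agents must agree on the minimizer of the sum by communicating with their neighbors. Continuous-time algorithms for single integrators are well developed \cite{kia}. For high-order agents, the standard method is the embedded design \cite{embedded}. A distributed signal generator estimates the minimizer, and a local controller makes each agent track its estimate.

Uncertain agents have been treated within this scheme in \cite{tangwang,tangzhu}. Our starting point is the result of Tang and Zhu \cite{tangzhu}. Their agents are linear and depend on an unknown parameter in a compact set. They are single-input single-output and minimum-phase, with a known relative degree and a known sign of the high-frequency gain. Under these conditions, one output feedback controller with fixed gains works for all parameter values. This raises the question of which uncertain families admit such a controller.

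Two difficulties appear. First, the decision variable is often a vector, and the high-frequency gain is then a matrix, which has no sign. Multivariable high-gain designs rely on a known matrix that moves the spectrum of the gain into a half-plane, on a sector condition, or on switching among several such matrices \cite{martensson,backshim}. The classical necessary condition for integral control concerns only the sign of a determinant \cite{morari}. Second, without the minimum-phase property, the local tracking problem is a general simultaneous stabilization problem. Pairs and segments of plants can be treated by interpolation \cite{vidyasagar,ghosh,cui}, and rank-one uncertainty by convex optimization \cite{rantzer}, but the problem for three plants is already rationally undecidable \cite{blondel}. Such obstacles can often be avoided by Nussbaum gains \cite{tangdirection}, periodic controllers \cite{kpt}, or nonlinear dynamic feedback \cite{shakouri}. These methods leave the fixed-gain class and do not tell us where its limits lie.

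We use a feature of the model in \cite{tangzhu} that the embedded design leaves unused: all agents have the \emph{same} unknown parameter. Each agent is therefore an exact model of the others. By passing a signal through several agents, a linear time-invariant controller can multiply it by a polynomial in the unknown transfer matrix. Larger networks give access to polynomials of higher degree. Our contributions are as follows.
\begin{itemize}
\item For square minimum-phase agents with a uniform relative degree, we associate an index $q\in\{1,2,\dots,\infty\}$ with the set of high-frequency gains. It is the order of a class in real $K$-theory. Every sufficiently large network whose size is divisible by $q$ admits a distributed fixed-gain solution. If the parameter can be selected continuously from the gain, no size that is not divisible by $q$ admits even a centralized one (Theorem~\ref{thm:top}). Under that condition, the only obstruction for large networks is topological.
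\item The index can be computed. It equals $1$ for every contractible gain set, however large, and it is at most $2$ for two-dimensional outputs. It is infinite for an unknown spatial rotation. Every positive integer occurs (Proposition~\ref{prop:index}).
\item For single-input single-output agents, we remove the assumptions on phase, relative degree and sign. For any compact family of stabilizable and detectable agents without a zero at the origin, solvability by some network is equivalent to a linear matrix inequality for the complex Hessian of a function on $\C^3$ (Theorem~\ref{thm:convex}).
\end{itemize}

We are not aware of earlier criteria of either kind. Algebraic topology has been applied to robust stability analysis in \cite{jonckheere}. Several of our tools are borrowed. Replacing a polynomial matrix by a larger linear one is the device used by Atiyah and Bott to prove periodicity \cite{atiyahbott}. Geometrically spaced poles are familiar from fractional-order control \cite{oustaloup}, and averaging by strong coupling from \cite{kim}. Theorem~\ref{thm:convex} uses Graeffe's root-powering method and a theorem of Duval and Sibony \cite{duval}.

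Section~\ref{sec:pre} collects background, and Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} contains the results and their proofs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $A^{[N]}=I_N\otimes A$. The vector of ones is $\mathbf 1$, and $e_j$ is the $j$th standard basis vector.

\subsection{Graph theory}

A digraph on $N$ nodes has weights $a_{ij}\ge0$, with $a_{ij}>0$ when node $i$ receives information from node $j$. Its Laplacian is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. The digraph is weight-balanced if $\mathbf 1^\T L=0$. Let the columns of $M$ be an orthonormal basis of $\mathbf 1^\perp$. For a strongly connected and weight-balanced digraph, $L=ML_0M^\T$ with $L_0+L_0^\T\succeq2\lambda_2I$ for some $\lambda_2>0$.

\subsection{Stable transfer matrices}\label{sec:coprime}

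Let $\HH=\{s\in\C:\operatorname{Re}s\ge0\}\cup\{\infty\}$, a compact subset of the Riemann sphere. Let $\St$ be the ring of real rational functions without poles in $\HH$. Every proper real rational matrix $K$ has a left coprime factorization $K=-X^{-1}Y$. Here $X,Y$ have entries in $\St$, $X(\infty)$ is invertible, and $[X\ Y]$ has full row rank on $\HH$. For any such factorization, the loop formed by a plant $(A,B,C)$ and a minimal realization of $u=Ky$ is asymptotically stable if and only if
\begin{equation}\label{eq:Phi}
\begin{bmatrix}(sI-A)/(s+1)&-B\\ Y(s)C/(s+1)&X(s)\end{bmatrix}
\end{equation}
is invertible on $\HH$. Indeed, the determinant of \eqref{eq:Phi} is the closed-loop characteristic polynomial, divided by the power of $s+1$ of the same degree, times a unit of $\St$ \cite[Chs.~4--5]{vidyasagar}.

\subsection{The index of a set of matrices}

Let $\B\subset GL_p(\R)$ be nonempty and compact. Consider continuous maps $H$ from $\B$ to invertible real matrices. Identify homotopic maps, and identify $H$ with $\diag(H,I_r)$. The classes form an abelian group $KO^{-1}(\B)$ under block sum \cite{karoubi}. We define the \emph{index} $q(\B)$ to be the order of the inclusion map $G\mapsto G$ in the quotient of this group by the classes of constant maps. In elementary terms,
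\begin{equation}\label{eq:index}
q(\B)\mid N\iff
\begin{array}{l}
G\mapsto\diag(G^{[N]},I_r)\text{ is homotopic in }GL_{Np+r}(\R)\\
\text{to a constant map on }\B\text{, for some }r\ge0.
\end{array}
\end{equation}
An infinite index divides no $N\ge1$.

\subsection{Rational convexity}\label{sec:rat}

A compact set in $\C^k$ is rationally convex if, for each point outside it, some polynomial vanishes at that point and nowhere on the set. For a smooth real function $\varphi$ on $\C^k$, let $\mathcal L\varphi=(\partial^2\varphi/\partial\zeta_i\partial\bar\zeta_j)$ be its complex Hessian. We use the following theorem of Duval and Sibony \cite[Theorem~1.1]{duval}; see also \cite{nemirovski}. \emph{If $\mathcal L\varphi\succeq0$ on $\C^k$ and the complement of $\operatorname{supp}\mathcal L\varphi$ is bounded, then $\{\zeta:\operatorname{dist}(\zeta,\operatorname{supp}\mathcal L\varphi)\ge\delta\}$ is rationally convex for every $\delta>0$.}

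\section{Problem statement}\label{sec:form}

The agents are described by
\begin{equation}\label{eq:agent}
\dot x_i=A(w)x_i+B(w)(u_i+d_i),\qquad y_i=C(w)x_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$ and $u_i,y_i,d_i\in\R^p$. The matrices depend continuously on an unknown parameter $w$ in a known compact set $\W\subset\R^{n_w}$. The disturbances $d_i$ are unknown constants. We write $P_w(s)=C(w)(sI-A(w))^{-1}B(w)$. Agent $i$ has a cost $f_i\colon\R^p\to\R$, and $y^*$ denotes the minimizer of $\sum_if_i$.

Let $u$, $y$ and $g$ denote stacked vectors. A \emph{fixed-gain controller} is a finite-dimensional system
\begin{equation}\label{eq:class}
\dot\zeta=F_1\zeta+F_2y+F_3g,\quad u=F_4\zeta+F_5y+F_6g,\quad g_i=\nabla f_i(F_{7i}\zeta+F_{8i}y)
\end{equation}
with constant real matrices. Thus it is linear and time-invariant apart from the gradient evaluations. Its order is arbitrary. It is \emph{distributed} if its state is divided among the agents and each agent uses only its own output, its own gradient, and the controller states of itself and its neighbors. The controllers in \cite{tangzhu} are of this type.

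A controller \emph{solves the robust optimal consensus problem} if $u(t)$ converges and $y_i(t)\to y^*$ for every $i$. This must hold for all $w\in\W$, all disturbances, all initial states, and all costs satisfying Assumption~\ref{ass:cost} below.

\begin{rem}
For $p=1$ and $d_i=0$, \eqref{eq:agent} is the model of \cite{tangzhu}. A constant disturbance appears there as gravity in an aircraft example and is rejected by integral action. We make this rejection part of the problem, and our necessity proofs use it.
\end{rem}

\section{Main Results}\label{sec:main}

We first reduce the problem to a condition on stable transfer matrices. We then analyze this condition for multivariable minimum-phase agents and for general scalar agents.

\begin{ass}\label{ass:cost}
Each $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient, where $0<\underline l\le\bar l$ are known.
\end{ass}
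\begin{ass}\label{ass:graph}
The communication digraph is weight-balanced and strongly connected.
\end{ass}
\begin{ass}\label{ass:basic}
For each $w\in\W$, the agent is stabilizable and detectable, and $\left[\begin{smallmatrix}A(w)&B(w)\\C(w)&0\end{smallmatrix}\right]$ is invertible.
\end{ass}

Assumption~\ref{ass:basic} is the usual condition for integral control of a known plant.

\subsection{Optimal signal generation and distributed implementation}

We use the generator of \cite{tangwang,tangzhu}:
\begin{equation}\label{eq:gen}
\begin{aligned}
\dot z_i&=-\alpha\nabla f_i(z_i)-\beta\textstyle\sum_ja_{ij}(z_i-z_j)-\sum_ja_{ij}(v_i-v_j),\\
\dot v_i&=\alpha\beta\textstyle\sum_ja_{ij}(z_i-z_j).
\end{aligned}
\end{equation}
Their Lyapunov argument applies in any dimension, as we briefly recall.

\begin{lem}\label{lem:gen}
Under Assumptions~\ref{ass:cost} and~\ref{ass:graph}, there are $\alpha,\beta>0$, depending only on $\underline l$, $\bar l$ and $L$, such that every $z_i$ converges exponentially to $y^*$ from all initial states.
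\end{lem}
\begin{proof}
The case $N=1$ is a gradient flow, so let $N\ge2$. We omit Kronecker products with $I_p$. Since $\sum_i\nabla f_i(y^*)=0$, there is $v^*$ with $Lv^*=-\alpha\col(\nabla f_i(y^*))$. Put $\tilde z=z-\mathbf1\otimes y^*$, $\hat z=M^\T\tilde z$, $\hat v=M^\T(v-v^*+\alpha\tilde z)$ and $\Pi=\col(\nabla f_i(z_i)-\nabla f_i(y^*))$. Then
\[
\dot{\tilde z}=-\alpha\Pi-(\beta-\alpha)ML_0\hat z-ML_0\hat v,\qquad
\dot{\hat v}=-\alpha L_0\hat v+\alpha^2L_0\hat z-\alpha^2M^\T\Pi .
\]
For $\beta\ge\alpha\ge1$, the derivative of $\frac12\|\tilde z\|^2+\frac1{2\alpha^3}\|\hat v\|^2$ is at most
\[
-\alpha\underline l\|\tilde z\|^2+\frac{\bar l}{\alpha}\|\tilde z\|\|\hat v\|-\frac{\lambda_2}{\alpha^2}\|\hat v\|^2
+2\|L\|\|\hat z\|\|\hat v\|-(\beta-\alpha)\lambda_2\|\hat z\|^2 .
\]
The first three terms form a negative definite quadratic form if $\alpha>\bar l^2/(4\underline l\lambda_2)$. The whole expression is then negative definite for large $\beta$.
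\end{proof}

Given $X,Y\in\St^{Np\times Np}$, let $\Phi_w(s)$ be the matrix \eqref{eq:Phi} for the stacked plant $(A(w)^{[N]},B(w)^{[N]},C(w)^{[N]})$.

\begin{lem}\label{lem:red}
Under Assumptions~\ref{ass:cost}--\ref{ass:basic}, the following are equivalent.
\begin{itemize}
\item[(a)] Some fixed-gain controller solves the robust optimal consensus problem.
\item[(b)] Some distributed fixed-gain controller solves it with exponential convergence.
\item[(c)] There are $X,Y\in\St^{Np\times Np}$ such that $X(0)=0$ and $\Phi_w(s)$ is invertible for all $(s,w)\in\HH\times\W$.
\end{itemize}
\end{lem}
\begin{proof}
Clearly (b) implies (a).

\emph{Step 1: (a) implies (c).} Take $f_i(y)=\underline l\|y\|^2/2$ for all $i$. Then $y^*=0$, and \eqref{eq:class} is a linear system with a proper transfer matrix $K$. Since $u$ and $y$ converge, detectability implies that $x_i$ converges. The limits satisfy $Ax_i+B(u_i+d_i)=0$ and $Cx_i=0$. Hence $x_i\to0$ and $u_i\to-d_i$ by Assumption~\ref{ass:basic}.

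Every trajectory $(x,u,y)$ obtained with a minimal realization of $K$ is also obtained with the original one. For $d=0$ it tends to zero, and so does the state of the minimal realization, by observability. This loop is therefore asymptotically stable. A left coprime factorization $K=-X^{-1}Y$ gives the invertibility in (c). Finally, take zero initial states and an arbitrary $d$. The final value theorem applied to $Xu+Yy=0$ gives $X(0)d=0$. Thus $X(0)=0$.

\emph{Step 2: (c) gives a centralized regulator.} Replacing $Y$ by $Y/(1+\e s)$ changes $\Phi_w$ by $O(\e)$, uniformly on the compact set $\HH\times\W$. We may therefore assume $Y(\infty)=0$. The invertibility of $\Phi_w$ implies that $[X\ Y]$ has full row rank on $\HH$ and that $X(\infty)$ and $Y(0)$ are invertible. Let $(A_c,B_c,C_c)$ be a minimal realization of $-X^{-1}Y$, and consider
\[
\dot\eta=A_c\eta+B_c\tilde y,\qquad u=C_c\eta,\qquad \tilde y=y-\mathbf1\otimes y^* .
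\]
By Section~\ref{sec:coprime}, the closed-loop matrix $A_{\rm cl}(w)$ is Hurwitz. Let $(x^*,\eta^*)$ be the equilibrium. The final value theorem gives $X(0)u+Y(0)\tilde y=0$ there. Hence $\tilde y=0$ and $A_c\eta^*=0$ at this equilibrium.

\emph{Step 3: distributed implementation.} Let $B_{ci}$ be the $i$th block column of $B_c$, and $C_{ci}$ the $i$th block row of $C_c$. Agent $i$ runs \eqref{eq:gen} together with
\begin{equation}\label{eq:dist}
\dot\eta_i=A_c\eta_i+NB_{ci}(y_i-z_i)-\kappa\textstyle\sum_ja_{ij}(\eta_i-\eta_j),\qquad u_i=C_{ci}\eta_i .
\end{equation}
If all $z_i$ equal $y^*$, then $x=x^*$, $\eta_1=\dots=\eta_N=\eta^*$ is an equilibrium. Use the coordinates $\chi=\col(x-x^*,\frac1N\sum_i\eta_i-\eta^*)$ and $\hat\eta=(M^\T\otimes I)\col(\eta_i)$. Since $\mathbf1^\T L=0$, the system matrix has the form
\[
\begin{bmatrix}A_{\rm cl}(w)&E_1(w)\\E_2(w)&I\otimes A_c-\kappa L_0\otimes I\end{bmatrix},
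\]
where $E_1,E_2$ are bounded and independent of $\kappa$. Let $R(w)$ solve $A_{\rm cl}^\T R+RA_{\rm cl}=-I$. It is positive definite and bounded on $\W$. The derivative of $\chi^\T R\chi+\|\hat\eta\|^2$ is at most
\[
-\|\chi\|^2+c\|\chi\|\|\hat\eta\|-(2\kappa\lambda_2-c)\|\hat\eta\|^2,
\]
with $c$ independent of $w$ and $\kappa$. So one large $\kappa$ makes the system matrix Hurwitz for all $w$. By Lemma~\ref{lem:gen}, the errors $z_i-y^*$ enter as exponentially decaying inputs. This proves (b).
\end{proof}

Condition (c) involves neither the graph nor the costs. When it holds, we say that the problem is \emph{solvable for $N$ agents}. Block-diagonal choices of $X$ and $Y$ show that the set of such $N$ is closed under addition.

\begin{rem}
The solution does not require exactly identical agents. Under sufficiently small independent perturbations of their matrices, both closed-loop matrices above remain Hurwitz. The equilibrium argument is unchanged, so the outputs still converge exactly to $y^*$. On the other hand, suppose that the parameters $w_i\in\W$ are completely independent. We may then fix $w_2,\dots,w_N$ and regard these agents as part of the controller of agent~1. Step~1 gives (c) with $N=1$, so in that case the network brings no advantage.
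\end{rem}

\subsection{High-gain control along a gain path}

In this subsection and the next, the agents satisfy the following condition, which implies Assumption~\ref{ass:basic}.

\begin{ass}\label{ass:mp}
There is $m\ge1$ such that, for all $w\in\W$, $C(w)A(w)^jB(w)=0$ for $0\le j<m-1$ and $G(w)=C(w)A(w)^{m-1}B(w)$ is invertible. Moreover, $\left[\begin{smallmatrix}sI-A(w)&-B(w)\\C(w)&0\end{smallmatrix}\right]$ is invertible whenever $\operatorname{Re}s\ge0$.
\end{ass}

Let $\B=G(\W)$ be the set of high-frequency gains, and put $Q_w(s)=(s+1)^{-m}P_w(s)^{-1}$. The matrix $P_w^{-1}$ is a block of the inverse of the matrix in Assumption~\ref{ass:mp}. Also, $(s+1)^mP_w(s)=G(w)+O(1/s)$ at infinity, uniformly in $w$. Hence $Q_w(s)$ is continuous on $\HH\times\W$, and for some constant $c$,
\begin{equation}\label{eq:Q}
\|Q_w(s)-G(w)^{-1}\|\le c/|s+1| .
\end{equation}
Define
\begin{equation}\label{eq:Psi}
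\Psi_w(s)=X(s)Q_w(s)^{[N]}+(s+1)^{-m}Y(s).
\end{equation}
A Schur complement gives $\det\Phi_w=\Delta_w^N\det\Psi_w$, where
\[
\Delta_w(s)=(s+1)^{mp-n}\det(sI-A(w))\det P_w(s).
\]
By Assumption~\ref{ass:mp}, $\Delta_w$ has no zeros or poles in $\HH$. We may thus replace $\Phi_w$ by $\Psi_w$ in condition (c).

Now regard each agent as a static map $\nu_i=G\mu_i$ on $\R^p$. Let $\Omega_N$ be the set of $Np$-dimensional subspaces of $\{(\mu,\nu)\}=\R^{Np}\times\R^{Np}$ that meet the graph $\{\nu=G^{[N]}\mu\}$ only at zero, for every $G\in\B$. It contains $\{\mu=0\}$ and $\{\nu=0\}$, which represent zero and infinite feedback gain. A \emph{gain path} is a continuous path in $\Omega_N$ from the first subspace to the second. Writing the subspaces as kernels of continuously varying matrices $[U\ V]$, a gain path amounts to real $Np\times Np$ matrices $U(t),V(t)$, continuous on $[0,1]$, with
\begin{equation}\label{eq:path}
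V(0)=0,\quad U(1)=0,\quad \det\big(U(t)+V(t)G^{[N]}\big)\ne0\ \text{ on }[0,1]\times\B .
\end{equation}

\begin{lem}\label{lem:high}
Under Assumptions~\ref{ass:cost}, \ref{ass:graph} and~\ref{ass:mp}, if $\Omega_N$ contains a gain path, then the problem is solvable for $N$ agents.
\end{lem}
\begin{proof}
Bernstein approximation preserves endpoint values, so we may assume that $U$ and $V$ are polynomials in $t$. By compactness, there is $\delta>0$ such that $U(t)+V(t)G^{[N]}$ has a uniformly bounded inverse for all $G\in\B$ and all complex $t$ within distance $\delta$ of $[0,1]$. Define
\[
\tau(s)=\frac1k\sum_{j=1}^k(1+2^{-j}s)^{-m}.
\]
For $\operatorname{Re}\sigma\ge0$ we have $|(1+\sigma)^{-m}-1|\le m|\sigma|$ and $|(1+\sigma)^{-m}|\le1/|\sigma|$. Apply the first bound to the terms with $2^j\ge|s|$ and the second to the others. Summing two geometric series gives
\[
\Big|\tau(s)-\tfrac1k\#\{1\le j\le k:2^j\ge|s|\}\Big|\le(2m+2)/k,\qquad s\in\HH .
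\]
Fix $k\ge(2m+2)/\delta$. Then $\tau(\HH)$ lies within distance $\delta$ of $[0,1]$. For $\gamma>0$, put $\tau_\gamma(s)=\tau(s/\gamma)$ and
\[
X=U(\tau_\gamma),\qquad Y=(s+1)^mV(\tau_\gamma).
\]
Since $V(0)=0$ and $\tau_\gamma=O(s^{-m})$ at infinity, both matrices have entries in $\St$. Also $X(0)=U(1)=0$. With $G=G(w)$,
\[
\Psi_w=\big(U(\tau_\gamma)+V(\tau_\gamma)G^{[N]}\big)(G^{-1})^{[N]}+U(\tau_\gamma)(Q_w-G^{-1})^{[N]} .
\]
The first term has an inverse bounded independently of $s$, $w$ and $\gamma$. Since $U(1)=0$ and $|1-\tau_\gamma(s)|\le m|s|/\gamma$, the second term is uniformly $O(1/\gamma)$ by \eqref{eq:Q}. Thus (c) holds for large $\gamma$.
\end{proof}

\subsection{A topological criterion for minimum-phase agents}

A gain path gives a homotopy from $G^{[N]}$ to a constant, of the very special form \eqref{eq:path}, which is affine in $G$. The next lemma shows that this restriction disappears in large networks.

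\begin{lem}\label{lem:path}
Let $\B\subset GL_p(\R)$ be compact with finite index $q$. There is $N_0$ such that $\Omega_N$ contains a gain path for every multiple $N\ge N_0$ of $q$.
\end{lem}
\begin{proof}
Call agent $i$ \emph{open} if it is subject to the equation $\mu_i=0$, and \emph{closed} if it is subject to $\nu_i=0$. We close $q$ agents at a time, using other agents as helpers.

\emph{Step 1: auxiliary variables.} Consider $Np+r$ homogeneous linear equations in $(\mu,\nu,\eta)$, where $\eta\in\R^r$ and the coefficients do not depend on $G$. Call the system \emph{regular} if, for each $G\in\B$, its only solution with $\nu=G^{[N]}\mu$ is zero. A regular system has full row rank. Its solution space therefore has dimension $Np$ and depends continuously on the coefficients. The projection onto $(\mu,\nu)$ is injective on this space, and the image belongs to $\Omega_N$. Hence a path of regular systems gives a path in $\Omega_N$.

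\emph{Step 2: a polynomial homotopy.} By \eqref{eq:index}, there are $r\ge0$ and a continuous $H\colon[0,1]\times\B\to GL_\ell(\R)$, with $\ell=qp+r$, such that
\[
H(0,G)=H_*,\qquad H(1,G)=\diag(G^{[q]},I_r),
\]
where $H_*$ is constant. Approximate $H$ uniformly by a polynomial $\tilde H$ in $t$ and the entries of $G$. Then add the correction
\[
(1-t)\big(H_*-\tilde H(0,G)\big)+t\big(\diag(G^{[q]},I_r)-\tilde H(1,G)\big),
\]
which is polynomial and small on $[0,1]\times\B$. We may therefore assume that
\[
H(t,G)=\sum_\pi\pi(G)H_\pi(t),
\]
where $\pi$ runs over the monomials of degree at most $D$ in the entries of $G$, and that the endpoint conditions are polynomial identities.

\emph{Step 3: helpers evaluate the monomials.} Put $\xi=\col(\mu_1,\dots,\mu_q,\eta)\in\R^\ell$. Assign a separate helper $h(\pi,l)$ to each nonconstant monomial $\pi$ and each $l\in\{1,\dots,\ell\}$. This takes $N_h=\ell\big(\binom{p^2+D}{D}-1\big)$ agents. For each such $\pi$, fix a factorization $\pi=G_{jk}\pi'$. Define vectors $\psi_\pi$ of $\ell$ linear forms by $\psi_1=\xi$ and $(\psi_\pi)_l=e_j^\T\nu_{h(\pi,l)}$. For $\theta\in[0,1]$, impose
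\begin{equation}\label{eq:helper}
\mu_{h(\pi,l)}=\theta\,(\psi_{\pi'})_l\,e_k .
\end{equation}
Suppose that $\nu_i=G\mu_i$ for every agent. Induction on the degree gives $\psi_\pi=\theta^{\deg\pi}\pi(G)\xi$. In particular, all helper variables vanish if $\xi=0$.

Add $\ell$ further equations to \eqref{eq:helper} and deform the system in four stages. In each stage, $t$ runs from $0$ to $1$.
\begin{center}
\begin{tabular}{ccl}
stage&$\theta$&further equations\\\hline
1&$t$&$H_*\xi=0$\\
2&$1$&$\sum_\pi H_\pi(t)\psi_\pi=0$\\
3&$1$&$(1-t)\sum_\pi H_\pi(1)\psi_\pi+t\col(\nu_1,\dots,\nu_q,\eta)=0$\\
4&$1-t$&$\col(\nu_1,\dots,\nu_q,\eta)=0$
\end{tabular}
\end{center}
The stages join continuously, and no coefficient depends on $G$. Given \eqref{eq:helper} and $\nu_i=G\mu_i$, the further equations read $H_*\xi=0$ in stage~1, $H(t,G)\xi=0$ in stage~2, and $H(1,G)\xi=0$ in stages~3 and~4. They always force $\xi=0$, so all these systems are regular. By Step~1 we obtain a path in $\Omega_{q+N_h}$. It starts with all agents open, and it ends with the first $q$ agents closed and the helpers open again.

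\emph{Step 4: closed helpers can also be used.} Inverting the homotopies in \eqref{eq:index} shows that $\B^{-1}=\{G^{-1}:G\in\B\}$ has index $q$. Apply Steps~2 and~3 to $\B^{-1}$, exchange $\mu$ and $\nu$, and reverse the resulting path. For $\B$, this gives a path that closes $q$ open agents using $N_h'$ helpers, which are closed at both ends.

Let $N_0=q+N_h+N_h'$, and let $N\ge N_0$ be a multiple of $q$. Suppose that each agent is open or closed, and select $q$ open agents. Among the other $N-q$ agents, at least $N_h$ are open or at least $N_h'$ are closed. One of the two paths therefore closes the selected agents, while the equations of the unused agents stay fixed. Starting with all agents open and repeating this $N/q$ times gives a gain path.
\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:top}
Suppose that Assumptions~\ref{ass:cost}, \ref{ass:graph} and~\ref{ass:mp} hold. Let $q$ be the index of the set $\B$ of high-frequency gains.
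\begin{itemize}
\item[(i)] If $q<\infty$, there is $N_0$, depending only on $\B$, such that for every multiple $N\ge N_0$ of $q$ a distributed fixed-gain output feedback controller solves the robust optimal consensus problem, with exponential convergence.
\item[(ii)] Suppose that $w\mapsto G(w)$ has a continuous right inverse $\iota\colon\B\to\W$. If $q$ does not divide $N$, then no fixed-gain controller solves the problem, even a centralized one.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:red}, \ref{lem:high} and~\ref{lem:path}.

For (ii), suppose that the problem is solvable for $N$ agents, and take $X,Y$ from condition (c). For $s\in[0,\infty]$, the matrix $\Psi_w(s)$ in \eqref{eq:Psi} is real, invertible and continuous in $(s,w)$. Its end values are
\[
\Psi_w(0)=Y(0),\qquad\Psi_w(\infty)=X(\infty)\big(G(w)^{-1}\big)^{[N]} .
\]
Hence $(s,G)\mapsto\Psi_{\iota(G)}(s)^{-1}X(\infty)$ is a homotopy from a constant map to $G^{[N]}$. By \eqref{eq:index}, $q$ divides $N$.
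\end{proof}

\begin{rem}
The right inverse in (ii) exists if the gain determines $w$. It also exists if the gain varies independently of the other parameters, that is, if $\W=\B\times\W'$ and $G$ is the first projection. In these cases, a large network can solve the problem if and only if $q\mid N$. The threshold $N_0$ does not depend on the order or relative degree of the agents, on the size of the other uncertainties, or on the graph.
\end{rem}

The index can be evaluated with standard facts from topology. We use $\pi_1(SO(r))=\mathbb Z/2$ for $r\ge3$, and $\pi_2(SO)=0$ and $\pi_3(SO)=\mathbb Z$ for $SO=\bigcup_rSO(r)$. We also use the Chern character. For a compact manifold $\B$, it gives an isomorphism $KO^{-1}(\B)\otimes\R\cong\bigoplus_{j\ge1}H^{4j-1}(\B;\R)$. The components of the class of a smooth map $G$ are nonzero multiples of the classes of the forms $\tr\big((G^{-1}dG)^{4j-1}\big)$ \cite{karoubi,getzler}.

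\begin{prop}\label{prop:index}
Let $\B\subset GL_p(\R)$ be compact, with index $q$.
\begin{itemize}
\item[(i)] If $\B$ is contractible, then $q=1$.
\item[(ii)] If $p\le2$, then $q\le2$.
\item[(iii)] If $\B$ is a smooth submanifold, possibly with boundary, then $q<\infty$ if and only if all the forms $\tr\big((G^{-1}dG)^{4j-1}\big)$, $j\ge1$, are exact on $\B$. This always holds if $\dim\B\le2$.
\item[(iv)] If $p=3$ and $\B\supset SO(3)$, then $q=\infty$.
\item[(v)] Every positive integer is the index of some compact $\B$, for a suitable $p$.
\end{itemize}
\end{prop}
\begin{proof}
Part (i) is immediate from \eqref{eq:index}.

For (ii), the group $GL_p(\R)$ deformation retracts onto $O(p)$, so it suffices to contract $G\mapsto\diag(G,G)$ on $O(p)$. For $p=1$, its two values lie in the connected group $SO(2)$. For $p=2$, each of the two circles of $O(2)$ is mapped to a loop in $SO(4)$ that represents twice a class in $\mathbb Z/2$. Both loops are contractible, and $SO(4)$ is connected.

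Part (iii) follows from the Chern character isomorphism, since constant maps have finite order.

For (iv), the form $\tr\big((G^{-1}dG)^3\big)$ on $SO(3)$ is left-invariant. Its value on a basis $S_1,S_2,S_3$ of the skew-symmetric matrices is a nonzero multiple of $\tr(S_1[S_2,S_3])\ne0$. It is thus a volume form and is not exact. By (iii), no homotopy as in \eqref{eq:index} exists on $SO(3)$, and hence none exists on $\B$.

For (v), let $Z$ be obtained by attaching a $3$-cell to $S^2$ by a map of degree $q$. The exact sequence
\[
\pi_3(SO)\xrightarrow{\ q\ }\pi_3(SO)\to[Z,SO]\to\pi_2(SO)
\]
gives $[Z,SO]\cong\mathbb Z/q$. Represent a generator by $H\colon Z\to SO(r)$, and choose an embedding $(c_1,\dots,c_k)\colon Z\to\R^k$. The matrices $\diag(H(x),e^{c_1(x)},\dots,e^{c_k(x)})$, $x\in Z$, form a set homeomorphic to $Z$. Its inclusion map has the class of $H$, so its index is $q$.
\end{proof}

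\subsection{A convex criterion for general scalar agents}

We now take $p=1$ and drop Assumption~\ref{ass:mp}. Put
\[
a_w(s)=\frac{\det(sI-A(w))}{(s+1)^n},\qquad b_w(s)=a_w(s)P_w(s),\qquad\sigma(s)=\frac{1-s}{1+s}.
\]
The functions $a_w,b_w\in\St$ are continuous on $\HH\times\W$. They satisfy $a_w(\infty)=1$ and $b_w(\infty)=0$, and Assumption~\ref{ass:basic} gives $b_w(0)\ne0$. A Schur complement gives
\begin{equation}\label{eq:scalar}
\det\Phi_w=\det(a_wX+b_wY).
\end{equation}
The function $\sigma$ maps $\HH$ onto the closed unit disc. Real polynomials in $\sigma$ belong to $\St$ and are dense in it for the uniform norm on $\HH$. We encode the uncertain family by the compact set
\[
\K=\big\{(\sigma(s),\lambda a_w(s),\lambda b_w(s)):s\in\HH,\ w\in\W,\ |\lambda|=1\big\}\subset\C^3 .
\]

\begin{thm}\label{thm:convex}
Let $p=1$, and suppose that Assumptions~\ref{ass:cost}--\ref{ass:basic} hold. The following are equivalent.
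\begin{itemize}
\item[(i)] The problem is solvable for $N$ agents, for some $N\ge1$ and hence for all its multiples.
\item[(ii)] Some polynomial on $\C^3$ vanishes at the origin and nowhere on $\K$.
\item[(iii)] There is a smooth $\varphi\colon\C^3\to\R$ such that
\begin{equation}\label{eq:lmi}
\mathcal L\varphi\succeq0\text{ on }\C^3,\qquad\mathcal L\varphi=0\text{ near }\K,\qquad\tr\mathcal L\varphi(0)=1 .
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: (i) implies (ii).} Take $X,Y$ from condition (c), and approximate them by polynomials $\tilde X(\sigma),\tilde Y(\sigma)$. The polynomial $\det(x\tilde X(\sigma)+y\tilde Y(\sigma))$ in $(\sigma,x,y)$ is homogeneous of degree $N$ in $(x,y)$. It vanishes at the origin. By \eqref{eq:scalar}, it has no zero on $\K$ if the approximation is close enough.

\emph{Step 2: (ii) gives a homogeneous polynomial.} Let $f$ be a polynomial as in (ii), of degree $D$. For $(s,w)\in\HH\times\W$, set
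\[
f_{s,w}(\lambda)=f(\sigma(s),\lambda a_w(s),\lambda b_w(s)).
\]
By compactness, there is $\rho<1$ such that none of these polynomials vanishes in $\rho\le|\lambda|\le1/\rho$. By the argument principle, the number $n_0$ of zeros in the unit disc is locally constant in $(s,w)$. It is constant, because $\HH$ is connected and $f_{\infty,w}$ does not depend on $w$. Moreover $n_0\ge1$, since $f_{1,w}(0)=f(0)=0$. For each $(s,w)$, write
\[
f_{s,w}(\lambda)=c\lambda^{n_0}\prod_{i=1}^{n_0}(1-r_i/\lambda)\prod_j(1-r_j'\lambda),
\]
where $c\ne0$, $|r_i|,|r_j'|\le\rho$, and the two products have at most $D$ factors in total. For $\omega=e^{2\pi\mathrm i/k}$,
\[
\prod_{l=0}^{k-1}f_{s,w}(\omega^l\lambda)=\pm c^k\lambda^{kn_0}\prod_i\big(1-r_i^k/\lambda^k\big)\prod_j\big(1-(r_j')^k\lambda^k\big).
\]
Fix $k$ with $(1+\rho^k)^D<2$. On $|\lambda|=1$, the product of the factors in parentheses differs from $1$ by less than $1$, so its mean is nonzero. Hence the coefficient of $\lambda^{kn_0}$ is nonzero for every $(s,w)$.

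This coefficient equals $F_1(\sigma(s),a_w(s),b_w(s))$, where $F_1$ is the part of $\prod_lf(\sigma,\omega^lx,\omega^ly)$ that is homogeneous of degree $kn_0$ in $(x,y)$. Multiply $F_1$ by the polynomial with conjugate coefficients, and put $N=2kn_0$. Since $\sigma$, $a_w$ and $b_w$ are real rational functions, we obtain
\[
F(s;x,y)=\sum_{j=0}^Nc_j(s)x^{N-j}y^j,\qquad c_j\in\St,
\]
such that $h_w(s)=F(s;a_w(s),b_w(s))$ never vanishes on $\HH\times\W$ and $h_w(0)>0$.

\emph{Step 3: such an $F$, of even degree $N$, gives a solution for $N$ agents.} We first arrange that $F(0;x,y)=y^N$. Put $\phi_\e(s)=\e/(s+\e)$, and add $\phi_\e(s)\big(y^N-F(0;x,y)\big)$ to $F$. This multiplies $h_w$ by $1+\phi_\e\vartheta_w$, where
\[
\vartheta_w(s)=\frac{b_w(s)^N-F(0;a_w(s),b_w(s))}{h_w(s)},\qquad 1+\vartheta_w(0)=\frac{b_w(0)^N}{h_w(0)}>0 .
\]
We have $|\phi_\e|\le1$, and $\phi_\e\to0$ uniformly outside each neighborhood of $s=0$ as $\e\to0$. Therefore $\phi_\e(\vartheta_w-\vartheta_w(0))\to0$ uniformly on $\HH\times\W$. Since $0\le\operatorname{Re}\phi_\e\le1$,
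\[
\operatorname{Re}\big(1+\phi_\e\vartheta_w(0)\big)\ge\min\{1,\,1+\vartheta_w(0)\},
\]
which is bounded away from zero on $\W$. Thus nonvanishing is preserved for small $\e$. We keep the notation $F$, $c_j$, $h_w$ for the modified objects. Now $c_j(0)=0$ for $j<N$.

Next, consider the $N\times N$ matrix whose $j$th row is $xe_{j+1}^\T-ye_j^\T$ for $j<N$, and whose last row is
\[
(c_0x+c_1y,\ c_2y,\ \dots,\ c_Ny).
\]
It has the form $xX_1+yY$ with $X_1,Y\in\St^{N\times N}$. The cofactors of its last row are $\pm(x^{N-1},x^{N-2}y,\dots,y^{N-1})$, so its determinant is $\pm F$. Put $X=(1-\phi_\delta)X_1$. Then $X(0)=0$, and
\[
\pm\det(a_wX+b_wY)-h_w=\sum_{j<N}c_j\big((1-\phi_\delta)^{N-j}-1\big)a_w^{N-j}b_w^j .
\]
On $\HH$ we have $|c_j(s)|\le c|s|$ for $j<N$, and $|(1-\phi_\delta)^{N-j}-1|\le N\delta/|s+\delta|$. The right-hand side is therefore uniformly $O(\delta)$. By \eqref{eq:scalar}, condition (c) holds for small $\delta$. Thus (ii) implies (i).

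\emph{Step 4: (ii) and (iii) are equivalent.} Given $f$ as in (ii), take a regularized maximum of $\log|f(\zeta)|$ and $\|\zeta\|^2/3-c$, that is, compose them with a mollification of the function $\max$. The result is smooth and plurisubharmonic. It equals the second function near the zeros of $f$, including the origin. For large $c$, it equals the pluriharmonic function $\log|f|$ near $\K$. This gives \eqref{eq:lmi}.

Conversely, let $\varphi$ satisfy \eqref{eq:lmi}, and choose $r$ with $\|\zeta\|<r$ on $\K$. Add $\chi(\|\zeta\|^2)$ to $\varphi$, where $\chi$ is smooth and convex, $\chi=0$ on $(-\infty,r^2]$, and $\chi'>0$ on $(r^2,\infty)$. Then \eqref{eq:lmi} still holds, and $\operatorname{supp}\mathcal L\varphi$ has a bounded complement. This support contains the origin and has positive distance from $\K$. By the theorem quoted in Section~\ref{sec:rat}, $\K$ lies in a rationally convex set that excludes the origin. This gives (ii).
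\end{proof}

\begin{rem}
The solutions of \eqref{eq:lmi} form a convex set, however $w$ enters the system matrices. Convexity appears because joining two networks multiplies their characteristic functions \eqref{eq:scalar}, and hence averages the logarithms taken per agent.
\end{rem}

\begin{rem}
Theorems~\ref{thm:top} and~\ref{thm:convex} concern solvability and not efficiency. Problem \eqref{eq:lmi} is infinite-dimensional. The design uses $N$ and agent labels, and the dimension of \eqref{eq:dist} grows with $N$. We have not tried to minimize the network size, the controller order or the bandwidth.
\end{rem}

\section{Examples}\label{sec:ex}

The following examples are verified analytically.

\emph{Example 1}. Consider vehicles
\[
\ddot y_i=c\,\Theta(u_i+d_i),\qquad c\in[\tfrac12,2],\quad\Theta\in SO(p).
\]
Here $c$ is the inverse mass, and $\Theta$ is the common unknown orientation of the actuators relative to the measurement frame. For $p=1$, this is the vertical aircraft model of \cite{tangzhu}. The gain $G=c\Theta$ determines the parameters, so both parts of Theorem~\ref{thm:top} apply.

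Let $p=2$. The circle $SO(2)$ generates $\pi_1(SO)$, so $q=2$, and no odd network has a fixed-gain solution. For $N=2$, let $S=\diag(1,-1)$ and
\[
U(t)=(1-t)I_4,\qquad V(t)=t\begin{bmatrix}0&S\\-S&0\end{bmatrix}.
\]
The matrix $SG$ is symmetric, so $V(1)G^{[2]}$ is skew-symmetric and invertible. Thus \eqref{eq:path} holds. \emph{In the plane, the problem is solvable exactly when $N$ is even.}

Let $p=3$. Then $q=\infty$ by Proposition~\ref{prop:index}. \emph{In space, the problem is solvable for no $N$.} If the rotation angle is instead bounded by any constant below $\pi$, then no gain has a negative real eigenvalue. The path $U=(1-t)I$, $V=tI$ then gives a solution for every $N$.

\medskip
\emph{Example 2}. The threshold in Theorem~\ref{thm:top} cannot be omitted. Let $\dot y_i=G(u_i+d_i)$, where $G$ is one of the six $2\times2$ matrices whose columns are unit vectors at the angles, in degrees,
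\[
(0,30),\ (0,150),\ (120,150),\ (120,270),\ (240,270),\ (240,30).
\]
All six determinants equal $\frac12$. Hence $q=1$, and the problem is solvable for all large $N$.

Suppose that it is solvable for $N=1$. Then $J(s,G)=(sX(s)+Y(s)G)/(s+1)$ is invertible at the six matrices for $s\in[0,\infty]$, and its determinant has the sign of $\det X(\infty)$. Cyclically consecutive matrices differ in one column, so $\det J$ is affine along the segment joining them. Thus $J$ is invertible on the whole hexagon, and letting $s$ run from $0$ to $\infty$ contracts this loop in $GL_2(\R)$. This is impossible, because the first column of $G$ winds once around the origin along the hexagon.

\medskip
\emph{Example 3}. Both outcomes of Theorem~\ref{thm:convex} occur for intervals of scalar agents. First, let $\beta_0(s)=s/(s+1)^2$, and consider fifth-order companion realizations with
\[
a_w=1-w^2\beta_0^2,\qquad b_w=\frac{a_w}{s+1}+2w\beta_0,\qquad w\in[-4,4].
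\]
This family contains unstable non-minimum-phase agents, and its leading Markov parameter $1+2w$ changes sign. For $F(s;x,y)=x^2+(y-x/(s+1))^2$, we get $F(s;a_w,b_w)=(1+w^2\beta_0^2)^2$. This has no zero in $\HH$, because $\operatorname{Re}(1/\beta_0)\ge2$ wherever $\beta_0\ne0$. Since also $b_w(0)=1$, Assumption~\ref{ass:basic} holds. Step~3 in the proof of Theorem~\ref{thm:convex} solves the problem for $N=2$, and hence for every even $N$.

At $s=1$ and $w=\pm4$, we have $(a_w,b_w)=(0,\pm2)$. For odd $N$, the determinant \eqref{eq:scalar} takes opposite values at these two points. Solvability would require both to have the sign of $\det X(\infty)$. So no odd $N$ works, and in particular no agent can solve its tracking problem alone with fixed gains.

Second, let $P_w=w(s-2)/(s^2-1)$ with $w\in[1,\bar w]$, and suppose that the problem is solvable for some $N$. The function
\[
h(s)=\frac1N\int_1^{\bar w}\frac{\partial_w\det(a_wX+b_wY)}{\det(a_wX+b_wY)}\,dw
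\]
is holomorphic for $\operatorname{Re}s>0$, with $h(2)=0$ and $h(1)=\log\bar w$. The determinant is a polynomial in $w$ of degree at most $N$, and the interval subtends an angle below $\pi$ at each of its roots. Hence $|\operatorname{Im}h|<\pi$. The Schwarz--Pick lemma applied to $\tanh(h/4)$ gives $(\sqrt{\bar w}-1)/(\sqrt{\bar w}+1)\le1/3$, that is, $\bar w\le4$. So the classical gain margin limit \cite{tannenbaum} holds for networks of every size, and \eqref{eq:lmi} is infeasible for $\bar w>4$.

\section{Conclusion}\label{sec:con}

We have obtained two solvability criteria for fixed-gain optimal consensus of agents that share an uncertain parameter and must reject constant disturbances. For square minimum-phase agents with a uniform relative degree, a large network succeeds when its size is divisible by a topological index of the gain set. This condition is also necessary when the parameter can be selected continuously from the gain. For general scalar agents, the existence of a successful network size is a convex feasibility problem. The least successful network size, and the case of multivariable non-minimum-phase agents, remain open.

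\end{document}
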